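# When Prediction Errors Cancel: The Minimax Regret of Tracking an Ensemble

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic algorithms for online model selection compete with a changing mixture of $K$ models. Their regret bounds depend on the average squared prediction error $Q$ of the mixture's members. The squared prediction error $H$ of the mixture itself can be far smaller, because individual errors cancel. We determine how far the bounds can be improved by using $H$. Over $T$ rounds, against comparators with $S$ segments and path-length $V$, every algorithm has worst-case regret $\Omega(\Psi)$, where

$$\Psi=V+\min\Big\{\sqrt{VQ},\ \ \sqrt K\,V+\sqrt{KSH},\ \ \sqrt K\,V+\sqrt V\,(KHT)^{1/4}\Big\}.\tag{1}$$

One tuning-free algorithm attains $O(\Psi\log(KT))$ for all $S,V,Q,H$ simultaneously. Thus, cancellation can be exploited only at a polynomial price in $K$. Under incremental drift, there is also a polynomial price in $T$, even with two models.

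## 1 Introduction

An ensemble can be more predictable than any of its members. If one model deteriorates whenever another improves, their average loss barely moves. A learner that selects models from a data stream should benefit from such an ensemble, even when its weights are unknown and drift over time.

Existing tracking guarantees do not reflect this benefit. Building on the MsMwC algorithm of Chen, Luo, and Wei [4], Takemura, Matsuno, and Sakuma [12] obtain dynamic regret $\tilde O(V+\sqrt{VQ})$ and an analogous switching bound. The quantity $Q$ squares the prediction error of each model *before* averaging with the comparator's weights. It can therefore be linear in $T$ when the comparator's loss is predicted perfectly. We ask what remains true if the errors are averaged first, which replaces $Q$ by a smaller quantity $H$.

For a fixed comparator, Chen et al. [4] prove a bound with leading term $\tilde O(\sqrt{KH})$, extending the full-matrix bound of Cutkosky and Orabona [5]. One might expect the extension $\tilde O(\mathrm{poly}(K)(V+\sqrt{VH}))$ to moving comparators.

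Our lower bound shows that this extension is impossible. With $K=2$, $V\le2$, and $H\le1$, every algorithm can be forced to incur regret $\Omega(T^{1/4})$. The logarithmic dependence on $K$ is also lost: even a comparator with $H=0$ can force regret $\Omega(\min\{\sqrt K\,V,\sqrt{VT}\})$. Both statements are special cases of (1).

We match the lower bound, up to one logarithmic factor, with an algorithm whose virtual experts are linear filters. Each filter has a bounded total squared prediction error on every input. We express the comparator exactly as a combination of filters, and the total coefficient controls the regret.

Finally, we show that the algorithm of [12] does not attain these rates. On an explicit instance where its safeguard never excludes a learning rate, it incurs regret $\Omega(\sqrt T)$, whereas ours incurs $O(\log T)$.

## 2 Preliminaries

Let $K,T\ge2$ and $\Lambda=\log(KT)>1$, where logarithms are natural. We write $\Delta_K$ for the probability simplex, $e_i$ for a standard basis vector, and $D_\psi$ for the Bregman divergence of $\psi$. The notations $O$ and $\Omega$ hide only absolute constants, while $\tilde O$ also hides logarithmic factors.

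In round $t$, the learner sees a prediction $m_t\in[0,1]^K$, plays $p_t\in\Delta_K$, and then sees the loss $\ell_t\in[0,1]^K$. The prediction error is $r_t=\ell_t-m_t$, so $\|r_t\|_2^2\le K$. The dynamic regret against $u=(u_1,\dots,u_T)\in\Delta_K^T$ is

$$R_T(u)=\sum_{t=1}^T\langle \ell_t,p_t-u_t\rangle .$$

Set $u_0=r_0=0$, and let $z_t=\langle u_t,r_t\rangle$ be the prediction error of the comparator. We use four measures of difficulty:

$$S(u)=|\{t\in[T]:u_t\ne u_{t-1}\}|,\qquad V(u)=\sum_{t=1}^T\|u_t-u_{t-1}\|_1,$$

$$Q(u)=\sum_{t=1}^T\sum_{i=1}^Ku_t(i)r_t(i)^2,\qquad H(u)=\sum_{t=1}^Tz_t^2 .$$

Note that $V(u)\ge1$ and $H(u)\le Q(u)\le T$. We omit the argument $u$ in upper bounds. If $u$ is constant on each interval of a partition $\mathcal I_1,\dots,\mathcal I_S$ of $[T]$, then $Q_s$ and $H_s$ denote the corresponding sums over $\mathcal I_s$.

The algorithm of [12] guarantees, by its Theorems 2 and 4,

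$$R_T(u)=O\Big(S\Lambda+\sum_s\sqrt{\Lambda Q_s}\Big),\qquad R_T(u)=O\big(V\Lambda+\sqrt{\Lambda VQ}\big).\tag{2}$$

Both bounds charge each member of the comparator for its own errors, so neither detects cancellation between members.

## 3 Proposed Algorithm

A *virtual expert* $a$ consists of a learning rate $\eta_a$ and vectors $x_t^a\in\mathbb R^K$, where $x_t^a$ is determined by $r_1,\dots,r_{t-1}$. Its prediction error is $\rho_t(a)=\langle x_t^a,r_t\rangle$. We use the set $\mathcal A$ of $N$ virtual experts defined below and the regularizer $\psi(w)=\sum_aw(a)\log w(a)/\eta_a$.

> **Algorithm 1: Optimistic Prod over Filtered Experts**
>
> Initialize $w'_1(a)=\eta_a/N$ for all $a\in\mathcal A$. For $t=1,\dots,T$:
>
> 1. Receive $m_t$. Let $\Omega_t=\{w\in\mathbb R_{\ge0}^{\mathcal A}:\sum_aw(a)x_t^a\in\Delta_K\}$.
> 2. Compute $w_t=\arg\min_{w\in\Omega_t}\ \sum_aw(a)\langle x_t^a,m_t\rangle+D_\psi(w,w'_t)$.
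> 3. Play $p_t=\sum_aw_t(a)x_t^a$ and observe $\ell_t$.
> 4. Set $w'_{t+1}(a)=w_t(a)(1-\eta_a\rho_t(a))$.

The weighted entropy is the one used in [4, 12], and line 4 is the Prod update [3]. Expanding a comparator in a dictionary of trajectories follows Zhang, Cutkosky, and Paschalidis [13]. The new ingredient is a dictionary generated by the observed errors. Its vectors may have negative entries, and only their weighted sum must be a distribution.

Let $\mathcal G=\{2^{-j}:1\le j\le\lceil\log_2(2KT)\rceil\}$. The dictionary has three parts.

**Interval experts.** For each $i\in[K]$, interval $\mathcal I\subseteq[T]$, and rate $\eta\in\mathcal G$, we include $x_t=\mathbf 1[t\in\mathcal I]\,e_i$.

**Seeded filters.** Call $\eta\in\mathcal G$ a *filter rate* if $\eta\le1/(2\sqrt K)$, and set $\gamma=\eta^2/\Lambda$. The filter with start $t_0$, seed $v$, and target sequence $f$ is the least-mean-squares recursion

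$$x_t=0\ \ (t<t_0),\qquad x_{t_0}=v,\qquad x_{t+1}=x_t+\gamma\,(f_t-\langle x_t,r_t\rangle)\,r_t\ \ (t\ge t_0).\tag{3}$$

For each filter rate and each $t_0\in[T]$, we include the filters with $f=0$ and $v\in\{\pm e_1,\dots,\pm e_K,\pm r_{t_0-1}/\sqrt K\}$.

**Driven filters.** Fix an interval $\mathcal I$, and let $k$ range over $\{-K,\dots,-1\}\cup\mathcal I$. Put $g_k=e_{-k}/T$ for $k<0$ and $g_k=r_k$ for $k\in\mathcal I$. For $t\in\mathcal I$, define

$$A_t=\sum_{k\le t}g_kg_k^\top,\qquad \phi_t^k=\mathbf 1[k\le t]\;g_k^\top A_t^{-1}r_t,$$

and let $\phi_t^k=0$ for $t\notin\mathcal I$. The norm of $\phi^k$ is unknown in advance, so we use guesses $\beta\in\{2^j/(KT):0\le j\le\lceil\log_2(KT^2)\rceil\}$. For each $\mathcal I$, $k$, $\beta$, sign, and filter rate, we include the filter with $t_0=1$, $v=0$, and

$$f_t=\pm\frac{\phi_t^k}{\beta\sqrt\gamma}\;\mathbf 1\Big[\sum_{\tau\le t}(\phi_\tau^k)^2\le\beta^2\Big].\tag{4}$$

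The indicator switches the target off when the guess proves too small.

In total, $N=O((K+T)T^2\Lambda^2)$. Hence $\log(N/\eta_a)\le C_0\Lambda$ for all $a$, with an absolute constant $C_0\ge1$. Each round solves one convex program of polynomial size. This is much slower than the $O(K\log^2T)$ update of [12].

## 4 Regret Analysis

Complete proofs appear in Appendix A. All our upper bounds follow from one lemma, which converts a representation of the comparator into a regret bound.

**Lemma 1.** *Algorithm 1 is well defined. If $c\in[0,5/2]^{\mathcal A}$ satisfies $u_t=\sum_ac_ax_t^a\in\Delta_K$ for all $t\in[T]$, then*

$$R_T(u)\le1+\sum_ac_a\Big(\frac{C_0\Lambda}{\eta_a}+\eta_a\sum_{t=1}^T\rho_t(a)^2\Big).$$

*For every filter $a$, the expression in parentheses is at most $(C_0+1)\Lambda/\eta_a$.*

The coefficients may be chosen in hindsight. Using interval experts recovers the existing worst-case guarantees.

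**Theorem 2 (Bounds in the Members' Errors).** *Algorithm 1 satisfies both bounds in (2).*

Using filters instead gives bounds in the comparator's own errors.

**Theorem 3 (Switching Regret).** *If $u$ is constant on each interval of a partition $\mathcal I_1,\dots,\mathcal I_S$, then Algorithm 1 satisfies*

$$R_T(u)=O\Big(\sqrt K\,\Lambda\Big(V+\sum_s\sqrt{H_s}\Big)\Big)=O\Big(\Lambda\big(\sqrt K\,V+\sqrt{KSH}\big)\Big).$$

**Theorem 4 (Path-Length Regret).** *For every $u$, with $E=\sum_t|z_t|\le\sqrt{HT}$, Algorithm 1 satisfies*

$$R_T(u)=O\big(\sqrt K\,\Lambda V+K^{1/4}\sqrt{\Lambda VE}\big)=O\big(\sqrt K\,\Lambda V+\sqrt{\Lambda V}\,(KHT)^{1/4}\big).$$

**Remark 1 (Comparison with earlier bounds).** Sakaue [11] obtains a *static* bound with the same powers $\sqrt K$ and $K^{1/4}$ when specialized to our loss range. It depends on excess losses relative to the learner and does not use predictions.

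Our exponents are also related to the $T^{1/3}V^{2/3}$ rate for exp-concave losses [1], whose Euclidean dimension dependence was determined by Li et al. [9]. Indeed, the minimum of $\alpha H+(KT/\alpha)^{1/3}V^{2/3}$ over $\alpha>0$ has order $\sqrt V(KHT)^{1/4}$. However, the minimizing curvature $\alpha$ grows polynomially in $T$ when $H$ is bounded, whereas those analyses cap the curvature parameter at a constant. We are not aware of earlier matching bounds in terms of $H$ for moving comparators.

We now state the main result, which shows that no term in (1) is an artifact of the algorithm.

**Theorem 5 (Lower Bound).** *Let $S$ be an integer, $2\le V\le S\le T$, and $Q,H\in[0,T]$. Consider any algorithm, possibly randomized and given all these parameters. There are fixed sequences of losses and predictions, and a comparator $u$ with*

$$S(u)\le S,\qquad V(u)\le V,\qquad Q(u)\le Q,\qquad H(u)\le H,$$

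*such that $\mathbb E[R_T(u)]\ge\Psi/250$.*

*Proof Sketch.* Suppose that $K=2$ and $T$ is a square. One expert always has loss $1/2$, the other has fair-coin losses, and all predictions are $1/2$. Split time into $\sqrt T$ equal blocks. The comparator gives the second expert weight $\delta=1/(2\sqrt T)$ in blocks where that expert does better, and weight zero otherwise. Then $V(u)\le2$ and $H(u)\le1$, while the expected regret is at least $T^{1/4}/14$. Small weights reduce the gain linearly but reduce $H$ quadratically.

For larger $K$, we interleave $n=\Theta(K)$ such games along orthogonal sign vectors. Mass $\delta$ then suffices to take a position of size $\delta/\sqrt n$ in all $n$ games at once. ∎

**Corollary 6 (Minimax Regret).** *Under the constraints of Theorem 5, the minimax regret lies between $\Psi/250$ and $O(\Lambda\Psi)$. Algorithm 1 attains the upper bound without knowing $S,V,Q,H$.*

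This follows by combining Theorems 2–5. Two cases are shown below, up to a logarithmic factor.

| Drift | Only $Q$ is constrained | Only $H$ is constrained |
|---|---|---|
| Abrupt ($V=S$) | $S+\sqrt{SQ}$ | $\min\{\sqrt{ST},\ \sqrt K\,S+\sqrt{KSH}\}$ |
| Incremental ($S=T$) | $V+\sqrt{VQ}$ | $\min\{\sqrt{VT},\ \sqrt K\,V+\sqrt V(KHT)^{1/4}\}$ |

In particular, up to logarithmic factors, a bound on $H$ improves the path-length guarantee of [12] exactly when $Q\gg KV$ and $H\ll Q^2/(KT)$.

**Remark 2 (Choice of predictions).** In the two-expert example, the losses are i.i.d. and the predictions are their true means. The example also survives if $m_t$ is any fixed convex combination of $\frac12\mathbf 1$ and earlier loss vectors, such as an exponential moving average. Indeed, $|\langle u_t,\ell_\tau\rangle-\frac12|\le\delta/2$ for all $t,\tau$. Hence $|z_t|\le\delta$, so $H(u)\le1$ still holds, and the expected regret is unchanged.

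## 5 Comparison on an Explicit Instance

In place of numerical experiments, we compare the two algorithms analytically. Take $K=3$, $\mu=1/(4\sqrt T)$, and

$$m_t=\big(\tfrac12,\tfrac12,\tfrac12\big),\qquad \ell_t=m_t+\Big(0,\ -\mu+\tfrac{(-1)^t}{4},\ -\mu-\tfrac{(-1)^t}{4}\Big).$$

The fixed comparator $u_t=(0,\frac12,\frac12)$ has $V(u)=1$ and $H(u)=1/16$.

**Theorem 7 (Separation).** *For all sufficiently large $T$, Algorithm 1 of [12] keeps every learning rate active on this instance and has $R_T(u)\ge\sqrt T/4-1$. Our algorithm has $R_T(u)=O(\log T)$.*

The correction term of [12] penalizes the two fluctuating experts separately. Both lose almost all their weight in the first round, although their average beats the first expert in every round.

## 6 Conclusion

We determined, up to one factor of $\log(KT)$, how much second-order tracking guarantees can gain from cancellation within an ensemble. Abrupt drift admits a bound in the ensemble's own squared error with only logarithmic dependence on the horizon. Incremental drift does not. Closing the logarithmic gap and reducing the computational cost remain open.

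## References

1. D. Baby and Y.-X. Wang. Optimal dynamic regret in exp-concave online learning. COLT, 2021.
2. N. Cesa-Bianchi, P. Long, and M. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Trans. Neural Networks*, 1996.
3. N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
4. L. Chen, H. Luo, and C.-Y. Wei. Impossible tuning made possible: A new expert algorithm and its applications. COLT, 2021.
5. A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. COLT, 2018.
6. B. Hassibi, A. Sayed, and T. Kailath. $H^\infty$ optimality of the LMS algorithm. *IEEE Trans. Signal Processing*, 1996.
7. E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.
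8. J. Kivinen, M. Warmuth, and P. Auer. The Perceptron algorithm versus Winnow. *Artificial Intelligence*, 1997.
9. Y. Li et al. Dimension-optimal dynamic regret in exp-concave online learning. arXiv:2610.20187, 2026.
10. H. Luo and R. Schapire. Achieving all with no parameters: AdaNormalHedge. COLT, 2015.
11. S. Sakaue. Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization. arXiv:2611.27572, 2026.
12. K. Takemura, R. Matsuno, and K. Sakuma. Agile online model selection: Resolving adaptation lag via safeguarded large learning rates. KDD, 2026.
13. Z. Zhang, A. Cutkosky, and I. Paschalidis. Unconstrained dynamic regret via sparse coding. NeurIPS, 2023.

## A Missing Proofs

### A.1 Useful Lemmas

The first lemma applies the classical energy inequality for least mean squares [2, 6].

**Lemma 8.** *Every filter $a\in\mathcal A$ satisfies $\eta_a|\rho_t(a)|\le1/2$ for all $t$, and $\sum_t\rho_t(a)^2\le\Lambda/\eta_a^2$.*

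*Proof.* Since $\gamma\|r_t\|_2^2\le1$, recursion (3) gives, for $t\ge t_0$,

$$\|x_{t+1}\|_2^2\le\|x_t\|_2^2+2\gamma(f_t-\rho_t)\rho_t+\gamma(f_t-\rho_t)^2=\|x_t\|_2^2+\gamma(f_t^2-\rho_t^2).$$

Both kinds of filter satisfy $\|v\|_2^2+\gamma\sum_tf_t^2\le1$. Summing yields $\|x_t\|_2\le1$ and $\sum_t\rho_t^2\le1/\gamma=\Lambda/\eta_a^2$. Finally, $\eta_a|\rho_t|\le\eta_a\sqrt K\le1/2$. ∎

The second lemma uses the standard log-determinant argument [7].

**Lemma 9.** *For each interval $\mathcal I$, we have $r_t=\sum_k\phi_t^kg_k$ for all $t\in\mathcal I$. Moreover, there are guesses $\beta_k\ge\|\phi^k\|_2$ in the grid with $\sum_k\beta_k^2\le17K\Lambda$.*

*Proof.* The first claim is $A_tA_t^{-1}r_t=r_t$. Let $A_t^-=A_t-r_tr_t^\top$. By the matrix determinant lemma,

$$\sum_k(\phi_t^k)^2=r_t^\top A_t^{-1}r_t=1-\frac{\det A_t^-}{\det A_t}\le\min\Big\{1,\ \log\frac{\det A_t}{\det A_t^-}\Big\}.$$

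The logarithms telescope over $\mathcal I$. The initial matrix is $T^{-2}\mathrm{Id}$, and the final one has trace at most $K(T^{-2}+T)$. The AM–GM inequality thus gives

$$\sum_k\|\phi^k\|_2^2\le K\log(1+T^3)\le4K\Lambda .$$

Since $\|\phi^k\|_2\le\sqrt T$, there is a smallest guess $\beta_k\ge\|\phi^k\|_2$. It satisfies $\beta_k^2\le4\|\phi^k\|_2^2+(KT)^{-2}$. Summing over at most $K+T$ indices proves the claim. ∎

**Lemma 10.** *Let $X\ge1$, $0\le Y\le\sqrt K\,T$, and $\bar\eta\in\{1/2,\,1/(2\sqrt K)\}$. Some $\eta\in\mathcal G$ with $\eta\le\bar\eta$ satisfies $X/\eta+\eta Y\le2X/\bar\eta+3\sqrt{XY}$.*

*Proof.* The number $\eta^*=\min\{\bar\eta,\sqrt{X/Y}\}$ lies in $[1/(2KT),1/2]$. Choose $\eta\in\mathcal G\cap[\eta^*/2,\eta^*]$. ∎

### A.2 Proof of Lemma 1

The set $\Omega_t$ is closed and convex, and it contains a strictly positive vector. To obtain one, give every virtual expert a sufficiently small weight, then increase the weights of interval experts on $\{t\}$ until the weighted sum is uniform.

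If $w'_t$ is positive, the objective in line 2 is coercive and strictly convex, so it has a unique minimizer. This minimizer is positive because the entropy has derivative $-\infty$ at zero. We have $\eta_a|\rho_t(a)|\le1/2$ for filters by Lemma 8, and for interval experts directly. Hence $w'_{t+1}$ is positive, and the algorithm is well defined.

Since $c\in\Omega_t$, first-order optimality and the three-point identity give

$$\langle m_t,p_t-u_t\rangle\le D_\psi(c,w'_t)-D_\psi(c,w_t).$$

Using line 4 and $-\log(1-x)\le x+x^2$ for $|x|\le1/2$, we also have

$$\begin{aligned}D_\psi(c,w'_{t+1})-D_\psi(c,w_t)&=\sum_a\Big(-\frac{c_a}{\eta_a}\log(1-\eta_a\rho_t(a))-w_t(a)\rho_t(a)\Big)\\&\le\langle r_t,u_t-p_t\rangle+\sum_ac_a\eta_a\rho_t(a)^2 .\end{aligned}$$

Combining the two inequalities and summing over $t$ yields

$$R_T(u)\le D_\psi(c,w'_1)+\sum_ac_a\eta_a\sum_t\rho_t(a)^2 .$$

Because $\log(5/2)<1$,

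$$D_\psi(c,w'_1)=1+\sum_a\frac{c_a}{\eta_a}\Big(\log\frac{c_aN}{\eta_a}-1\Big)\le1+\sum_a\frac{c_aC_0\Lambda}{\eta_a}.$$

The final assertion follows from Lemma 8. ∎

### A.3 Proof of Theorem 2

Let $u^{(s)}$ be the value of $u$ on $\mathcal I_s$. Give coefficient $u^{(s)}(i)$ to the interval expert $(i,\mathcal I_s,\eta_s)$. Lemma 1 gives $R_T(u)\le1+\sum_s(C_0\Lambda/\eta_s+\eta_sQ_s)$. Choosing each $\eta_s$ by Lemma 10 with $\bar\eta=1/2$ proves the first bound.

For the second, we use a level-set decomposition as in [10, 12]. Let $c_{i,\mathcal I}$ be the measure of those $\theta\in[0,1]$ for which $\mathcal I$ is a maximal interval of $\{t:u_t(i)>\theta\}$. Then

$$u_t(i)=\sum_{\mathcal I\ni t}c_{i,\mathcal I},\qquad \sum_{i,\mathcal I}c_{i,\mathcal I}=\sum_{t,i}[u_t(i)-u_{t-1}(i)]_+\le V .$$

With a common rate $\eta$, Lemma 1 gives $R_T(u)\le1+C_0\Lambda V/\eta+\eta Q$. Apply Lemma 10 again. ∎

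### A.4 Proofs of Theorems 3 and 4

Fix a filter rate $\eta$. Every comparator satisfies the identity

$$u_{t+1}=(\mathrm{Id}-\gamma r_tr_t^\top)u_t+(u_{t+1}-u_t)+\gamma z_tr_t\qquad(0\le t<T).\tag{5}$$

By (3), a combination $y_t=\sum_ac_ax_t^a$ of filters of rate $\eta$ satisfies, with $y_0=0$ and $f_0^a=0$,

$$y_{t+1}=(\mathrm{Id}-\gamma r_tr_t^\top)y_t+\sum_{a\text{ starts at }t+1}c_av^a+\gamma\Big(\sum_ac_af_t^a\Big)r_t .\tag{6}$$

Thus, $y=u$ whenever the last two terms of (5) and (6) have the same sum for every $t$.

In both proofs, we produce $u_{t+1}-u_t$ from the seeds $\pm e_i$ starting at $t+1$. We use the matching signs and the coefficients $|u_{t+1}(i)-u_t(i)|\le1$, whose total is $V$. It remains to produce $\gamma z_tr_t$.

**Path-length bound.** For $1\le t<T$, give coefficient $\gamma\sqrt K|z_t|\le1$ to the seed $\operatorname{sign}(z_t)\,r_t/\sqrt K$ starting at $t+1$. Lemma 1 and $\gamma=\eta^2/\Lambda$ give

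$$R_T(u)\le1+\frac{(C_0+1)\Lambda}{\eta}\big(V+\gamma\sqrt K\,E\big)=1+(C_0+1)\Big(\frac{\Lambda V}{\eta}+\eta\sqrt K\,E\Big).$$

Lemma 10 with $\bar\eta=1/(2\sqrt K)$ proves Theorem 4.

**Switching bound.** Fix a segment $\mathcal I_s$, and take the guesses $\beta_k$ from Lemma 9. For these guesses, the indicator in (4) always equals one. Give the driven filter $(\mathcal I_s,k,\beta_k)$ with the sign of $\langle u^{(s)},g_k\rangle$ the coefficient

$$c_k=\sqrt\gamma\,\beta_k\,|\langle u^{(s)},g_k\rangle|\le\frac{\sqrt{17K\Lambda}}{2\sqrt{K\Lambda}}<\frac52 .$$

By Lemma 9, the combined target of these filters is

$$\sum_k\langle u^{(s)},g_k\rangle\phi_t^k=z_t\,\mathbf 1[t\in\mathcal I_s].$$

Summing over the segments produces $\gamma z_tr_t$ in (6), as required. Moreover, $\sum_k\langle u^{(s)},g_k\rangle^2\le H_s+T^{-2}$. The Cauchy–Schwarz inequality gives

$$\sum_kc_k\le\eta\sqrt{17K}\,\big(\sqrt{H_s}+1/T\big).$$

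There are at most $T$ segments, so Lemma 1 yields

$$R_T(u)\le1+(C_0+1)\Lambda\Big(\frac V\eta+\sqrt{17K}\Big(1+\sum_s\sqrt{H_s}\Big)\Big).$$

The largest filter rate is at least $1/(4\sqrt K)$. Together with $V\ge1$ and $\sum_s\sqrt{H_s}\le\sqrt{SH}$, this proves Theorem 3. ∎

### A.5 Proof of Theorem 5

The construction combines two standard devices: independent signs across time blocks (see, e.g., [9]) and Hadamard instances (see, e.g., [8]).

**Lemma 11.** *Let $n$ be a power of two with $n=1$ or $2n+1\le K$. Let $b,B$ be positive integers with $nbB\le T$, and let $\delta\in(0,1]$. For every algorithm, there are an instance and a comparator $u$ with*

$$\mathbb E[R_T(u)]\ge\frac{\delta B\sqrt{nb}}7,\qquad S(u)\le B,\qquad V(u)\le1+2\delta(B-1).$$

*In addition, we can require either of the following.*

- *(a) $Q(u)\le\delta nbB/4$ and $H(u)\le\delta^2bB/4$.*
- *(b) Provided $b=1$: $H(u)=0$ and $Q(u)\le\delta nB$, with $Q(u)=0$ if $n=1$.*

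*Proof.* **Losses.** First suppose $n\ge2$. Let $h_1,\dots,h_n\in\{\pm1\}^n$ be the mutually orthogonal rows of a Hadamard matrix. We use $2n$ *risky* experts $(j,\pm)$ with $j\in[n]$. All other experts are *neutral*, with loss and prediction $1/2$.

Divide the first $nbB$ rounds into $B$ blocks, each with $n$ phases of $b$ rounds. Let $\xi_t$ be independent uniform signs. In phase $k$ of any block, set

$$\ell_t(j,\pm)=\tfrac12\mp\tfrac12\xi_th_k(j).$$

After the last block, all losses and predictions are $1/2$, and the comparator stays fixed. The predictions below are deterministic, so every learner has expected total loss $T/2$.

**Comparator.** Within a block, let $X_k$ be the sum of the signs in phase $k$. Let $\sigma_k=1$ if $X_k\ge0$ and $\sigma_k=-1$ otherwise. Put $y=n^{-3/2}\sum_k\sigma_kh_k$. Orthogonality gives

$$\langle y,h_k\rangle=\sigma_k/\sqrt n,\qquad \|y\|_1\le\sqrt n\,\|y\|_2=1 .$$

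Throughout the block, the comparator places mass $1-\delta$ on one fixed neutral expert and sets

$$u_t(j,\pm)=\delta\Big([\pm y(j)]_++\frac{1-\|y\|_1}{2n}\Big).$$

The risky mass is exactly $\delta$, and $u_t(j,+)-u_t(j,-)=\delta y(j)$. Hence, in phase $k$,

$$\langle u_t,\ell_t\rangle=\frac12-\frac{\delta\,\xi_t\sigma_k}{2\sqrt n}.\tag{7}$$

Each change of block moves the comparator by at most $2\delta$. This proves the bounds on $S(u)$ and $V(u)$.

**Regret.** We have $\mathbb EX_k^2=b$ and $\mathbb EX_k^4\le3b^2$. Hölder's inequality gives $\mathbb E|X_k|\ge(\mathbb EX_k^2)^{3/2}/(\mathbb EX_k^4)^{1/2}\ge\sqrt{b/3}$. By (7), the expected regret is at least $\delta B\sqrt{nb}/(2\sqrt3)$.

**Predictions.** For (a), predict $1/2$ for every expert. During the blocks, each risky expert has squared error $1/4$, and $|z_t|=\delta/(2\sqrt n)$ by (7). Both bounds follow.

For (b), predict $\frac12-\frac1{2\sqrt n}$ for every risky expert during the blocks. Since $b=1$, we have $\xi_t\sigma_k=1$. Thus, (7) equals $\langle u_t,m_t\rangle$, and $H(u)=0$. The bound on $Q(u)$ follows from $|r_t(i)|\le1$.

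**The case $n=1$.** Use a single risky expert with loss $(1-\xi_t)/2$ and the same predictions. The comparator gives it mass $\delta$ when $X_1>0$ and mass zero otherwise. The expected regret is

$$\tfrac12\delta B\,\mathbb E[X_1]_+\ge\frac{\delta B\sqrt b}{4\sqrt3}\ge\frac{\delta B\sqrt b}7 .$$

The bounds on $S(u)$, $V(u)$, and those in (a) hold as before. In (b), the risky expert is used only when its loss equals its prediction, which is zero. Hence $Q(u)=H(u)=0$.

In all cases, the constraints hold for every realization of the signs. Some realization attains at least the average regret. ∎

*Proof of Theorem 5.* Define

$$\kappa=\max\{1,\min\{K,Q/V\}\},\qquad W=\min\{Q,\ KSH/V,\ \sqrt{KHT}\}.$$

The inequality $\min\{x,y+y'\}\le\min\{x,y\}+\min\{x,y'\}$ for nonnegative numbers gives

$$\Psi\le2V\sqrt\kappa+\sqrt{VW}.\tag{8}$$

We force each term separately.

**The term $V\sqrt\kappa$.** Apply Lemma 11(b) with $b=\delta=1$ and $B=\lfloor V/2\rfloor\ge V/4$. Let $n$ be the largest power of two not exceeding $\max\{1,\kappa/3\}$, so $n\ge\kappa/6$.

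If $n\ge2$, then $2n+1\le\kappa\le K$ and $nB\le Q\le T$. If $n=1$, then $nB\le T$ and $Q(u)=0$. In both cases, $S(u)\le B\le S$, $V(u)\le2B\le V$, $Q(u)\le Q$, and $H(u)=0$. The regret is at least

$$\frac{V\sqrt\kappa}{28\sqrt6}\ge\frac{V\sqrt\kappa}{69}.$$

**The term $\sqrt{VW}$.** If $W\le KV$, then $W/V\le\kappa$, so the preceding instance already has regret at least $\sqrt{VW}/69$. Suppose that $W>KV$. Let $n$ be the largest power of two not exceeding $\max\{1,K/3\}$, and set

$$b=\Big\lfloor\frac W{KV}\Big\rfloor,\qquad B=\min\Big\{S,\Big\lfloor\frac T{nb}\Big\rfloor\Big\},\qquad \delta=\frac V{4B}.$$

Since $K/6\le n\le K$ and $W\le Q\le T$,

$$\frac W{12V}\le nb\le\frac WV\le\frac TV .$$

Thus, $B\ge\lfloor V\rfloor$ and $\delta\le1$, so Lemma 11(a) applies. It gives

$$S(u)\le S,\qquad V(u)\le1+\frac V2\le V,\qquad Q(u)\le\frac{Vnb}{16}\le Q,\qquad H(u)\le\frac{V^2b}{64B}\le\frac{VW}{64KB}.$$

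If $B=S$, then $H(u)\le H$ because $W\le KSH/V$. Otherwise, $B\ge T/(2nb)\ge TV/(2W)$, and therefore $H(u)\le W^2/(32KT)\le H$. The regret is at least

$$\frac{V\sqrt{nb}}{28}\ge\frac{\sqrt{VW}}{28\sqrt{12}}\ge\frac{\sqrt{VW}}{97}.$$

By (8), one of the instances has expected regret at least $\Psi/(2\cdot69+97)\ge\Psi/250$. ∎

### A.6 Proof of Theorem 7

The upper bound is Theorem 3 with one segment. We prove the lower bound.

**The algorithm of [12].** It uses $M=\lceil\log_2T^2\rceil$ rates $\eta(j)=2^j/(16T)$, the floor $\varepsilon=1/(KMT^3)$, and normalized initial weights $w'_1(i,j)\propto\eta(j)^2$. While all rates are active, it takes two mirror steps from $w'_t$ on $\{w\in\Delta_{K\times M}:w\ge\varepsilon\}$, with regularizer $\sum_{i,j}w(i,j)\log w(i,j)/\eta(j)$.

The step with costs $m_t(i)$ gives $w_t$, whose marginal is played. The step with costs $\ell_t(i)+32\eta(j)r_t(i)^2$ gives $w'_{t+1}$. Rate $j$ is excluded in round $t$ only if its penalty exceeds one, and this penalty is at most $\sum_{\tau<t}\sum_iw_\tau(i,j)|r_\tau(i)|$.

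**Bounding the multipliers.** Suppose that all rates are active in rounds $1,\dots,t-1$. For $\tau<t$, the KKT conditions give scalars $\lambda_\tau$ such that

$$w'_{\tau+1}(i,j)=\max\Big\{\varepsilon,\ w'_\tau(i,j)\exp\big(\eta(j)[\lambda_\tau-r_\tau(i)-32\eta(j)r_\tau(i)^2]\big)\Big\}.\tag{9}$$

Coordinate $(1,M)$ has zero prediction error, and its weight always lies in $[\varepsilon,1]$. Hence the sum of $\lambda_\tau$ over any subinterval of $[t-1]$ is at most $\log(1/\varepsilon)/\eta(M)$. Since $\eta(M)\ge T/16$, this is at most $1/4$ for large $T$.

**Weights of the fluctuating experts.** Fix $i\in\{2,3\}$ and $\eta=\eta(j)$. For $T\ge4$, we have $1/8\le|r_\tau(i)|\le3/8$. Over any $d\ge1$ consecutive rounds, $-\sum_\tau r_\tau(i)\le d\mu+1/4$. The exponents in (9) therefore sum to at most

$$\frac\eta2+d\eta\mu-\frac{d\eta^2}2\le\Big(\frac\eta2-\frac{\eta^2}8\Big)+d\Big(\eta\mu-\frac{\eta^2}8\Big)-\frac{d\eta^2}4\le\frac12+2T\mu^2-\frac{d\eta^2}4\le1-\frac{d\eta^2}4 .$$

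Unrolling (9) and using $w'_1(i,j)\le\eta^2/\eta(M)^2$ gives, for $2\le\tau\le t$,

$$w'_\tau(i,j)\le3\varepsilon+\frac{3\eta^2}{\eta(M)^2}\exp\Big(-\frac{(\tau-1)\eta^2}4\Big).$$

Consequently, for large $T$,

$$\sum_{\tau=2}^t\sum_{i\in\{2,3\}}\sum_jw'_\tau(i,j)\le2M\Big(3T\varepsilon+\frac{12}{\eta(M)^2}\Big)\le1 .$$

**The safeguard and the regret.** The predictions are equal across experts, so $w_\tau=w'_\tau$ for $2\le\tau<t$. Including round one, the total weight played on experts 2 and 3 before round $t$ is at most two. Every penalty is therefore at most $3/4$, and all rates remain active in round $t$. By induction, this holds throughout, and the total weight played on these experts over all $T$ rounds is at most two.

The learner's loss is thus at least $T/2-3/4$. The comparator's loss is $T/2-T\mu=T/2-\sqrt T/4$, which proves the claim. ∎
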